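\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Cos}{\mathbf{C}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sigmoid}{\operatorname{sigmoid}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mnorm}[1]{|\!|\!|#1|\!|\!|}

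\title{What Closeness of Probabilities\\ Can and Cannot Tell us About Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax classifiers with equal probabilities have, under mild conditions, the same representations up to affine maps. However, trained models only agree approximately, and a small Kullback--Leibler (KL) divergence need not imply similar representations. In this paper we find how small the divergence has to be. The threshold is the \emph{tail mass}: the probability which the first model puts outside its $d'$ most likely labels, where $d'$ is the width of the second model. Below the tail mass, the two models must have nearly the same embeddings and unembeddings after a change of coordinates. Above it, the second model can have unembeddings unrelated to those of the first. The bounds match up to polylogarithmic factors, in the rank and in the divergence, if the first model's embedding distribution has a spectral gap, few of its unembeddings have large cosine similarity, the logits are of polylogarithmic size, and the second model is at least as wide. For Gaussian embeddings we obtain the exact critical exponent at every temperature. The main step shows that a bounded vector in a fixed low-dimensional subspace cannot be small on the probable labels of a typical input while being large on the rest.
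\end{abstract}

\section{Introduction}

Imagine that we distil a language model and the student ends up within $0.01$ nats of the teacher in KL divergence. We might then expect the student to place ``horse'' and ``zebra'' as the teacher does, at least after a change of coordinates. But in any one context most tokens are improbable, so the divergence hardly notices them, whereas the geometry of the representations depends on all of them. Whether our expectation is justified turns out to depend on how much probability the teacher puts outside its $d'$ most likely tokens, where $d'$ is the width of the student. Even random label representations let the student fit about $d'$ tokens in each context. To fit many more, it has to reproduce the representations of the teacher.

\citet{ng2026} show that the cosine similarity between two label representations (unembeddings) can be changed without changing any probability, and ask why trained models nevertheless share much of their geometry. Exact equality of probabilities does determine the representations up to affine maps \citep{khemakhem2020,roeder2021}, but \citet{nielsen2025} give models with arbitrarily small KL divergence and dissimilar representations. \citet{nielsen2026} prove that a small distance between \emph{logits} does imply similarity. They also bound this distance by the divergence, with a constant which deteriorates with the smallest probability of any label. We replace the smallest probability by the tail mass, which can be larger by a power of the number of labels, and we show that the tail mass is the right quantity. It is already known that a narrow softmax layer can fit the most likely labels \citep{basri2026,zucchet2026}, and our negative result adapts this idea. The main new result is the positive one.

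The paper makes three contributions:
\begin{itemize}
\item We show that errors on the probable labels control errors on the other labels, once the probable labels sufficiently outnumber the dimensions of both models (Theorem~\ref{thm:extrapolation}).
\item We show that a divergence below the tail mass \textbf{can} guarantee similar representations (Theorem~\ref{thm:main} and Lemma~\ref{lem:similar}), and that a divergence above it \textbf{cannot} (Theorem~\ref{thm:converse}).
\item For Gaussian embeddings, we compute the exponent at which one behaviour changes into the other (Theorem~\ref{thm:gaussian}).
\end{itemize}

\section{The Softmax Classifier}
\label{sec:model}

Let $\vx$ be a random input and let the labels be $1,\dots,n$, with $n\ge4$. A softmax classifier of width $d$ has an embedding $\vf=\vf(\vx)\in\R^d$, a matrix $\W\in\R^{n\times d}$ whose non-zero rows $\vw_i$ are the unembeddings, and biases $b_i$. Its logits and probabilities are
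\begin{equation}
z_i=\vw_i\T\vf+b_i,\qquad p_i=\frac{e^{z_i}}{Z},\qquad Z=\sum_j e^{z_j}.
\end{equation}
We compare it with a second classifier of width $d'$, with embedding $\vf'$, unembeddings $\vw_i'$, biases $b_i'$ and probabilities $q_i$. The second model may be chosen with full knowledge of the first. For each input we put
\begin{equation}
\KL(\vx)=\sum_i p_i\log\frac{p_i}{q_i},\qquad
\Lambda(\vx)=\max\Big\{2,\ \max_i\Big|\log\frac{p_i}{q_i}\Big|\Big\}.
\end{equation}
Note that $\Lambda$ grows only with the \emph{logarithm} of the inverse smallest probability. Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

\begin{definition}[Tail Mass]
For $s\ge0$, let $\tau_s(\vx)$ be the total probability under $p$ of all labels except the $\lfloor s\rfloor$ most likely ones.
\end{definition}

We cannot hope to learn about a label which is improbable for every input. We therefore weight each label by how often it is among roughly the $k$ most likely.

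\begin{definition}[Log-Probability Distance]
\label{def:distance}
For $0<k<n$, let
\begin{equation}
\sigma_i(\vx)=\sigmoid(z_i-\theta),\qquad \pi_i=\E\,\sigma_i(\vx),\qquad \mu_i=\pi_i/k,
\end{equation}
where $\sigmoid(z)=1/(1+e^{-z})$ and $\theta$ is the unique number for which $\sum_i\pi_i=k$. The distance between the models at $\vx$ is
\begin{equation}
\Delta_k(\vx)=\sum_i\mu_i\,(\log p_i-\log q_i)^2 .
\end{equation}
\end{definition}

The weights $\mu_i$ do not depend on $\vx$, so $\Delta_k(\vx)$ also counts labels which are very improbable for this particular input. If all logits have the same marginal distribution, then $\mu_i=1/n$ for every $k$.

Our positive results use two properties of the first model. One excludes inputs which fall into separate clusters, since clusters which use different labels could be represented independently of each other.

\begin{definition}[Spectral Gap]
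The model has a spectral gap at scale $\beta\ge1$ if $\norm{\vw_i}\le\beta$ for all $i$ and the Poincar\'e inequality
\begin{equation}
\label{eq:poincare}
\operatorname{Var}\phi(\vf)\le\E\norm{\nabla\phi(\vf)}^2
\end{equation}
holds for all smooth $\phi:\R^d\to\R$ with $\E\phi(\vf)^2<\infty$.
\end{definition}

We may check this in any coordinates, since replacing $(\vf,\vw_i)$ by $(\mathbf A\vf,\mathbf A^{-\top}\vw_i)$ changes no probability. After whitening, it holds for Gaussian embeddings whenever $\beta$ bounds the standard deviations of the logits. It holds for all log-concave embeddings with a further factor $O(\sqrt{\log d})$ in $\beta$ \citep{klartag2023}. Inequality \eqref{eq:poincare} also holds when $\vf$ is any $1$-Lipschitz network applied to a standard Gaussian vector.

The other property measures how many labels are near-copies of one another.

\begin{definition}[Redundancy]
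Let $\Cos$ be the matrix with entries $\cos(\vw_i,\vw_j)$, and $\Cos^{\circ m}$ its entrywise $m$-th power. For a fixed integer $m\ge1$, the redundancy is $\kappa=\norm{\Cos^{\circ m}}$.
\end{definition}

We have $1\le\kappa\le\max_i\sum_j|\cos(\vw_i,\vw_j)|^m$. So if all cosines between different labels are at most $n^{-1/m}$ in absolute value, then $\kappa\le2$. This is typical of random unembeddings when $d$ is a fixed power of $n$ and $m$ is large enough.

\section{Probable Labels vs All Labels}

Our main theorem combines two facts. The first is standard: the divergence controls the errors on probable labels (proof in App.~\ref{app:short}).

\begin{lemma}
\label{lem:kl}
For every input, $\sum_ip_i(\log p_i-\log q_i)^2\le2\Lambda(\vx)\KL(\vx)$.
\end{lemma}

The error vector $(\log p_i-\log q_i)_i$ lies in a subspace of dimension at most $d+d'+2$ which is the same for all inputs. \textbf{Can a vector in this subspace be small on the probable labels and large elsewhere?} The second fact is that, for most inputs, it cannot.

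\begin{theorem}
\label{thm:extrapolation}
For every $m$ there is a constant $c_0$ with the following property. Assume a spectral gap at scale $\beta$, let $0<\delta\le\frac12$ and $0<k<n$, and put $\Gamma_0=(\beta\log(n/\delta))^{c_0}$. Let $V\subseteq\R^n$ be any subspace of dimension $D$. With probability at least $1-\delta$ over $\vx$, we have $\sum_i\sigma_i(\vx)\le\Gamma_0(k+\kappa)$ and
\begin{equation}
\label{eq:extrapolation}
\sum_i\pi_iv_i^2\le\Gamma_0\Big(\sum_i\sigma_i(\vx)v_i^2+\kappa(d+D)\norm{\vv}_\infty^2\Big)
\qquad\text{for all }\vv\in V.
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:extrapolation}. If the probable labels were an independent sample, this would follow from the matrix Chernoff bound after a reweighting. But they are determined by the $d$ numbers in $\vf(\vx)$, and $V$ can have far more than $d$ dimensions. For instance, $V$ can contain $((z_i-\theta)^2)_i$ for every input, a vector designed to be small near the threshold $\theta$.

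We show that polynomials are essentially the only such examples. In a quadratic form $\sum_i\psi_i(z_i)v_i^2$ on $V$, each function $\psi_i$ can be replaced by a polynomial of degree less than $2m$. We then build functions $\psi_i$ which are concentrated on large logits, but whose replacements are almost constant.

\section{Closeness of Probabilities vs Similarity of Representations}

\subsection{A Divergence Below the Tail Mass Determines the Representations}

\begin{theorem}
\label{thm:main}
For every $m$ there is a constant $c$ with the following property. Assume that the first model has a spectral gap at scale $\beta$, let $0<\delta\le\frac12$, and put $\Gamma=(\beta\log(n/\delta))^{c}$. For every second model and every $0<k<n/\Gamma$, with probability at least $1-\delta$ over $\vx$,
\begin{equation}
\label{eq:main}
\Delta_k(\vx)\le\Gamma\left(\Lambda(\vx)\,\frac{\KL(\vx)}{\tau_{\Gamma k}(\vx)}+\Lambda(\vx)^2\,\frac{\kappa(d+d')}{k}\right).
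\end{equation}
\end{theorem}

\begin{proof}
Since $\Delta_k\le\Lambda^2$, we may assume $k\ge\kappa$. Let $V$ be spanned by the columns of $\W$ and $\W'$, the vector $(b_i-b_i')_i$ and the all-ones vector. Then $v_i=\log p_i-\log q_i$ defines a vector in $V$, and $d+\dim V\le3(d+d')$. We work on the event of Theorem~\ref{thm:extrapolation}.

Put $\lambda=e^\theta/Z$, so that $\sigma_i=p_i/(p_i+\lambda)$ and $\sum_i\sigma_i\le2\Gamma_0k$. Labels with $p_i\ge\lambda$ have $\sigma_i\ge\frac12$, so there are at most $4\Gamma_0k$ of them. The others have $p_i\le2\lambda\sigma_i$. Hence $\tau_{4\Gamma_0k}\le4\Gamma_0k\lambda$. By Lemma~\ref{lem:kl} and $\sigma_i\le p_i/\lambda$,
\[
\frac1k\sum_i\sigma_iv_i^2\le\frac{2\Lambda\KL}{k\lambda}\le\frac{8\Gamma_0\Lambda\KL}{\tau_{4\Gamma_0k}}.
\]
Dividing \eqref{eq:extrapolation} by $k$ gives \eqref{eq:main} whenever $\Gamma\ge8\Gamma_0^2$. As $\log(n/\delta)\ge2$, we can take $c=2c_0+3$.
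\end{proof}

When $\beta$, $\kappa$ and $\Lambda$ are polylogarithmic in $n$, the second term is small as soon as $k$ exceeds $d+d'$ by a polylogarithmic factor. The first term then compares the divergence with the tail mass at about this rank.

To pass from $\Delta_k$ to representations, we first remove the translations and linear maps which leave probabilities unchanged. From now on we assume that embeddings have finite second moments.

\begin{definition}[Normalised Representations]
Let $\bar\vw$ and $\Sigma_w$ be the mean and covariance of the $\vw_i$ under the weights $\mu_i$, and let $\Sigma_f$ be the covariance of $\vf$. Put
\begin{equation}
\hat\vw_i=\Sigma_f^{1/2}(\vw_i-\bar\vw),\qquad \hat\vf=\Sigma_w^{1/2}(\vf-\E\vf).
\end{equation}
Define $\hat\vw_i'$ and $\hat\vf'$ from the second model with the same weights, and pad the shorter vectors with zeros.
\end{definition}

\begin{lemma}
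\label{lem:similar}
There are orthogonal matrices $\mathbf O_1,\mathbf O_2$ such that
\begin{equation}
\sum_i\mu_i\norm{\hat\vw_i-\mathbf O_1\hat\vw_i'}^2\le\E\Delta_k,\qquad
\E\norm{\hat\vf-\mathbf O_2\hat\vf'}^2\le\E\Delta_k.
\end{equation}
\end{lemma}

This is a version of the principle of \citet{nielsen2026} that logit distance bounds dissimilarity; we prove it in App.~\ref{app:short}. The natural scale for both errors is $\sum_i\mu_i\norm{\hat\vw_i}^2=\E\norm{\hat\vf}^2$, the mean variance of the centred logits. When $\E\Delta_k$ is small on this scale, the normalised unembeddings nearly agree up to an orthogonal map, which preserves their cosine similarities.

\subsection{A Divergence Above the Tail Mass does not Determine the Representations}

\textbf{Could a much larger divergence still be enough?} The next result says that it could not, whatever the first model is.

\begin{theorem}
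\label{thm:converse}
There are absolute constants $c_1,C_1>0$ with the following property. For every first model, every $0<k<n$, every $d'$ and every $A\ge\log n$, there is a second model of width $d'$ such that, with $s=c_1d'/\log n$,
\begin{equation}
\KL(\vx)\le3A\,\tau_s(\vx)+4Ane^{-A},\qquad \min_iq_i\ge\tfrac12e^{-3A}\qquad\text{for all }\vx,
\end{equation}
and such that every affine map $\phi$ satisfies
\begin{equation}
\label{eq:unrelated}
\sum_i\mu_i\norm{\hat\vw_i-\phi(\vw_i')}^2\ge\big(1-C_1d'\max_i\mu_i\big)\sum_i\mu_i\norm{\hat\vw_i}^2.
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:converse}. Since $\mu_i\le1/k$, for $k\gg d'$ the unembeddings of the second model explain almost none of the variance of those of the first. With $A=\log^2n$ the term $4Ane^{-A}$ is negligible. So for $d\le d'$ and polylogarithmic $\beta,\kappa,\Lambda$, both theorems place the threshold at $\tau_{d'}$, up to polylogarithmic factors in the rank and in the value.

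\subsection{The Two Bounds Give the Same Exponent for Gaussian Embeddings}

We now let $n\to\infty$ and write $t_+=\max\{t,0\}$.

\begin{theorem}
\label{thm:gaussian}
Fix $0<a<1$ and $\gamma,\rho,\varepsilon>0$. Let the first model have standard Gaussian embeddings, no biases, and unembeddings of length $\gamma\sqrt{2\log n}$ with $|\cos(\vw_i,\vw_j)|\le n^{-\rho}$ for $i\ne j$. Then $\mu_i=1/n$, and $\Delta=\Delta_k$ does not depend on $k$. Consider second models of width $d'=n^{a+o(1)}\ge d$ with $\sup_{\vx,i}\log(1/q_i)\le n^{o(1)}$, and put
\begin{equation}
E(a)=\big(\gamma-\sqrt{1-a}\,\big)_+^2-(\gamma-1)_+^2.
\end{equation}
\begin{enumerate}
\item[(i)] If $\E\KL\le n^{-E(a)-\varepsilon}$, then $\E\Delta\le n^{-\Omega(1)}$. In particular both errors in Lemma~\ref{lem:similar} tend to zero.
\item[(ii)] There are such models with $\E\KL\le n^{-E(a)+\varepsilon}$ for which every affine map of the $\vw_i'$ explains at most a fraction $O(d'/n)$ of the variance of the $\vw_i$.
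\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:gaussian}. For $\gamma\le\sqrt{1-a}$ the exponent is zero, so any polynomially small divergence forces similar representations. For $\gamma=1$ and $a=3/4$ the critical divergence is $n^{-1/4}$. In this example the smallest probability is $n^{-4+o(1)}$, so replacing each $p_i$ by it in Lemma~\ref{lem:kl} would ask for a divergence of about $n^{-3}$.

\section{Discussion and Further Questions}

\paragraph{Shared Geometry of Trained Models.} \citet{lee2025} find similar token geometry in different language models, and \citet{ng2026} ask whether this reflects a bias towards particular solutions. Under our assumptions there are two regimes. Well below the tail mass, no bias is needed to explain why normalised representations agree. Well above it, the size of the divergence cannot explain the agreement. Which regime trained models are in is an empirical question which we have not tested.

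\paragraph{Truncated Logits.} Applying Theorem~\ref{thm:extrapolation} to the logits multiplied by $\log n$ gives \eqref{eq:extrapolation}, with a larger $c_0$, for weights $\Pr(z_i\ge\theta)$ on the left and a sum over $\{i:z_i\ge\theta-1\}$ on the right. So it suffices for a student to match the large logits of the teacher, provided that these sufficiently outnumber the widths. This is a stability result for matrix completion from the largest entries; \citet{liu2024} study the related problem in which the positive entries are seen. It also fits the observation of \citet{finlayson2026} that top-$k$ rankings separate models once $k$ is near the width.

\paragraph{Assumptions and Constants.} Our polylogarithmic factors are too large to give numerical guarantees at present vocabulary sizes, and we do not claim that the embeddings of trained models have a good spectral gap. For a mixture of distributions which do, Theorem~\ref{thm:main} applies to each component, with that component's weights. We leave open whether a version for mean absolute error holds with no dependence on $\Lambda$.

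\paragraph{Conclusion.} A small KL divergence \textbf{can} guarantee similar embeddings and unembeddings, but it \textbf{cannot} do so until it is smaller than the probability of the labels ranked beyond the width. Before reading a low distillation loss as evidence of shared representations, one should compare it with this tail mass.

\newpage
\appendix

\section{Proof that Probable Labels Control All Labels}
\label{app:extrapolation}

\subsection{Conventions}

Put $r=2m$ and $L=\log(n/\delta)\ge2$. We write $X\lesssim Y$ if $X\le(\beta L)^cY$ for a constant $c$ depending only on $m$. Since $\beta L\ge2$, this also absorbs constant factors. Projecting $\vf$ onto the row span of $\W$ preserves the logits and \eqref{eq:poincare}, so we may assume $d\le n$.

Let $\ell$ be the least odd integer with $\ell\ge L$. For a random matrix or number $X$, put $\mnorm X=(\E\norm X^{2\ell})^{1/(2\ell)}$. By Markov's inequality,
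\begin{equation}
\label{eq:markov}
\Pr\big(\norm X>e\mnorm X\big)\le e^{-2\ell}\le\delta/3.
\end{equation}

Let $y_i=z_i-\E z_i=\vw_i\T(\vf-\E\vf)$ and $R=1+\max_i|y_i|$. Under \eqref{eq:poincare}, $1$-Lipschitz functions have exponential tails about their means, with absolute constants \citep{gromov1983}. Thus $(\E|y_i|^t)^{1/t}=O(\beta t)$ for $t\ge1$. Taking $t=4r\ell\ge\log n$ and summing over $i$ gives
\begin{equation}
\label{eq:R}
\mnorm{R^{2r}}\lesssim1.
\end{equation}
All functions to which we apply \eqref{eq:poincare} grow at most polynomially, as do their gradients, so all expectations below are finite.

For a smooth function $\psi$, let $\Pi_i\psi$ be the polynomial $Q$ of degree less than $r$ with
\[
\E Q^{(j)}(y_i)=\E\psi^{(j)}(y_i),\qquad0\le j<r.
\]
This is a triangular system for the coefficients of $Q$, with diagonal entries $j!$ and other entries $\lesssim1$ in size. So $Q$ is unique, depends linearly on these $r$ expectations, and satisfies
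\begin{equation}
\label{eq:poly}
|\Pi_i\psi(y_i)|\lesssim R^r\max_{j<r}|\E\psi^{(j)}(y_i)|.
\end{equation}

Put $\chi_i(y)=\sigmoid(y+\E z_i-\theta)/\pi_i$. Then $\chi_i(y_i)=\sigma_i/\pi_i$ has mean $1$ and is at most $1/\pi_i$. Each derivative of the sigmoid is the sigmoid times a polynomial in the sigmoid, so $|\chi_i^{(j)}|\le O_j(1)\chi_i$. We call a family of smooth functions $(\psi_i)$ \emph{dominated} if
\[
|\psi_i^{(j)}(y)|\lesssim(1+|y|)^r\chi_i(y)\qquad\text{for all $i$, all $y\in\R$ and $0\le j\le r$}.
\]

We use twice over Schur's inequality: for positive semidefinite $\mathbf A,\mathbf B$, the entrywise product satisfies $\norm{\mathbf A\circ\mathbf B}\le\norm{\mathbf A}\max_iB_{ii}$. For positive semidefinite $\mathbf G$ it gives
\begin{equation}
\label{eq:schur}
\norm{\Cos^{\circ j}\circ\mathbf G}\le\norm{\mathbf G}\quad(j\ge0),\qquad
\norm{\Cos^{\circ j}\circ\mathbf G}\le\kappa\max_iG_{ii}\quad(j\ge m).
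\end{equation}
In particular, $\norm{\Cos^{\circ j}}\le\kappa$ for $j\ge m$.

\subsection{Proof that Functions of the Logits can be Replaced by Polynomials}

The first lemma is a form of an inequality of \citet{huang2021}, and we include their short argument. The idea of iterating such an inequality appears in \citet{adamczak2015} for scalars and in \citet{rajendran2023} for polynomial matrices.

\begin{lemma}
\label{lem:matrix}
Let $F=F(\vf)$ be a smooth $N_1\times N_2$ matrix function with mean zero, such that $F$ and its first derivatives grow at most polynomially. Let $F^{\downarrow}$ and $F^{\to}$ be the vertical and horizontal concatenations of $\partial_1F,\dots,\partial_dF$. Then
\[
\mnorm F\le\sqrt2\,\ell\,(N_1+N_2)^{1/(2\ell)}\big(\mnorm{F^{\downarrow}}+\mnorm{F^{\to}}\big).
\]
\end{lemma}

\begin{proof}
Put $S=\left(\begin{smallmatrix}0&F\\F\T&0\end{smallmatrix}\right)$ and $K=\sum_a(\partial_aS)^2$, so that $\norm K=\max\{\norm{F^\downarrow}^2,\norm{F^\to}^2\}$. Let $H=S(\vf)-S(\vf^*)$ for an independent copy $\vf^*$. Since $\ell$ is odd, $H^\ell$ has mean zero.

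Let $\partial$ be a partial derivative in $\vf$ or $\vf^*$. In an eigenbasis of $H$ with eigenvalues $\lambda_i$, the $(i,j)$ entry of $\partial(H^\ell)$ is $(\partial H)_{ij}\sum_{t=0}^{\ell-1}\lambda_i^t\lambda_j^{\ell-1-t}$. By Cauchy--Schwarz and the AM--GM inequality, the square of this sum is at most $\ell^2(\lambda_i^{2\ell-2}+\lambda_j^{2\ell-2})/2$. So
\[
\norm{\partial(H^\ell)}_F^2\le\ell^2\tr\big(H^{2\ell-2}(\partial H)^2\big).
\]
The pair $(\vf,\vf^*)$ also satisfies \eqref{eq:poincare}. Applying it to each entry of $H^\ell$ and then using H\"older's inequality,
\[
\E\tr H^{2\ell}\le\ell^2\,\E\tr\big(H^{2\ell-2}(K(\vf)+K(\vf^*))\big)
\le2\ell^2(\E\tr H^{2\ell})^{1-1/\ell}(\E\tr K^\ell)^{1/\ell}.
\]
Finally, $\E\norm F^{2\ell}\le\E\tr H^{2\ell}$ by Jensen's inequality, and $\tr K^\ell\le(N_1+N_2)\norm K^\ell$.
\end{proof}

\begin{lemma}
\label{lem:replace}
Let $\vu_1,\dots,\vu_n\in\R^N$, with $N\le n$, satisfy $\sum_i\vu_i\vu_i\T\preceq\mathbf I$ and $\norm{\vu_i}^2\le\alpha\pi_i$, where $\kappa\alpha\le1$. Then $M=\sum_i\chi_i(y_i)\vu_i\vu_i\T$ has $\mnorm M\lesssim1$, and every dominated family satisfies
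\[
\mnorm{\textstyle\sum_i(\psi_i-\Pi_i\psi_i)(y_i)\,\vu_i\vu_i\T}\lesssim\sqrt{\kappa\alpha}.
\]
\end{lemma}

\begin{proof}
Put $\phi_i=\psi_i-\Pi_i\psi_i$, and for $j+l\le r$ define
\[
F_{j,l}=\sum_i\phi_i^{(j+l)}(y_i)\,(\vw_i^{\otimes j}\otimes\vu_i)(\vw_i^{\otimes l}\otimes\vu_i)\T .
\]
For $j+l<r$ this matrix has mean zero, and its two concatenations of derivatives are $F_{j+1,l}$ and $F_{j,l+1}$. All dimensions are at most $n^{r+1}$. So $r$ rounds of Lemma~\ref{lem:matrix} give
\[
\mnorm{F_{0,0}}\lesssim\max_{j+l=r}\mnorm{F_{j,l}}.
\]

Let $j+l=r$ and $a_i=\phi_i^{(r)}(y_i)=\psi_i^{(r)}(y_i)$, so that $|a_i|\lesssim R^r\chi_i(y_i)$. Let $\mathbf G$ be the Gram matrix of the vectors $\sqrt{|a_i|}\,\vu_i$. Then
\[
\norm{\mathbf G}=\norm{\textstyle\sum_i|a_i|\vu_i\vu_i\T}\lesssim R^r\norm M,\qquad \max_iG_{ii}\lesssim R^r\alpha.
\]
Let $Y_j$ have rows $\sqrt{|a_i|}\,\vw_i^{\otimes j}\otimes\vu_i$. We have $F_{j,l}=Y_j\T\operatorname{diag}(\operatorname{sign}a_i)Y_l$ and $\norm{Y_j}^2\le\beta^{2j}\norm{\Cos^{\circ j}\circ\mathbf G}$. One of $j,l$ is at least $m$. We use the second bound in \eqref{eq:schur} for that index and the first bound for the other, and get $\norm{F_{j,l}}\lesssim R^r\sqrt{\kappa\alpha\norm M}$. By Cauchy--Schwarz and \eqref{eq:R},
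\begin{equation}
\label{eq:selfbound}
\mnorm{F_{0,0}}\lesssim\sqrt{\kappa\alpha\mnorm M}.
\end{equation}

It remains to bound $\mnorm M$. Take $\psi_i=\chi_i$. By \eqref{eq:poly}, $|\Pi_i\chi_i(y_i)|\lesssim R^r$, so $\norm{\sum_i\Pi_i\chi_i(y_i)\vu_i\vu_i\T}\lesssim R^r$. Now \eqref{eq:selfbound} gives $\mnorm M\lesssim1+\sqrt{\mnorm M}$, and hence $\mnorm M\lesssim1$.
\end{proof}

\subsection{Proof that a Dominated Function can Imitate a Constant}

We know little about the distribution of each logit. However, because the logits come from only $d$ dimensions, most of them obey an approximate integration by parts formula, a truncation of the cumulant expansion of \citet{barbour1986}. This is enough to build the functions we need.

\begin{lemma}
\label{lem:test}
For every $0<\eta<1$ there are a set $T$ of labels with $\sum_{i\notin T}\pi_i\lesssim\kappa d/\eta^2$ and a dominated family $(\psi_i)_{i\in T}$ such that
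\[
|\Pi_i\psi_i(y_i)-1|\lesssim\eta R^r\qquad\text{for all }i\in T.
\]
The implied constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
We discard the labels with $\pi_i<1/n$, whose $\pi_i$ sum to at most $1$. The rest of the proof has two steps.

\medskip\noindent\textbf{1. Integration by parts.} By \eqref{eq:poly} and linearity, there are numbers $|c_{ij}|\lesssim1$ with $\E[y_i\,\Pi_i\psi(y_i)]=\sum_{j<r}c_{ij}\E\psi^{(j)}(y_i)$ for all $\psi$. Define
\[
(\mathcal R_i\psi)(y)=y\psi(y)-\sum_{j<r}c_{ij}\psi^{(j)}(y),
\]
so that $\E\,\mathcal R_i\psi(y_i)=\E[y_i(\psi-\Pi_i\psi)(y_i)]$. We claim that for every dominated family, the numbers $\epsilon_i=\E\,\mathcal R_i\psi_i(y_i)$ satisfy
\begin{equation}
\label{eq:stein}
\sum_i\pi_i\epsilon_i^2\lesssim\kappa d.
\end{equation}
To see this, put
\[
\Phi_j=\sum_i\pi_i\epsilon_i\,(\psi_i-\Pi_i\psi_i)^{(j)}(y_i)\,\vw_i^{\otimes(j+1)}.
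\]
For $j<r$, the vector $\Phi_j$ has mean zero and gradient $\Phi_{j+1}$. So \eqref{eq:poincare} and \eqref{eq:schur} give
\[
\E\norm{\Phi_0}^2\le\E\norm{\Phi_r}^2\le\beta^{2r+2}\kappa\sum_i\pi_i^2\epsilon_i^2\,\E\psi_i^{(r)}(y_i)^2.
\]
By H\"older's inequality with exponents $L$ and $L/(L-1)$, together with $\sigma_i\le1$ and $\pi_i\ge1/n$,
\[
\pi_i^2\,\E\psi_i^{(r)}(y_i)^2\lesssim\E[R^{2r}\sigma_i]\lesssim\pi_i^{1-1/L}\le e\pi_i.
\]
Also $\E\norm{\vf-\E\vf}^2\le d$ by \eqref{eq:poincare}. Cauchy--Schwarz therefore gives
\[
\sum_i\pi_i\epsilon_i^2=\E\big[(\vf-\E\vf)\T\Phi_0\big]\lesssim\Big(\kappa d\sum_i\pi_i\epsilon_i^2\Big)^{1/2},
\]
which proves \eqref{eq:stein}.

\medskip\noindent\textbf{2. Building the functions.} For $0\le l<r$, put $\chi_{i,l}=\mathcal R_i^l\chi_i$. This is a sum of boundedly many derivatives of $\chi_i$, each multiplied by a polynomial of degree at most $l$ with coefficients $\lesssim1$ in size. So for each $j,l<r$, the family $(\chi_{i,l}^{(j)})_i$ is dominated. Let $T$ consist of the labels with
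\[
|\E\,\mathcal R_i(\chi_{i,l}^{(j)})(y_i)|\le\eta\qquad\text{for all }j,l<r.
\]
Applying \eqref{eq:stein} to these $r^2$ families gives $\sum_{i\notin T}\pi_i\lesssim\kappa d/\eta^2$.

Fix $i\in T$, and record the mean derivatives of a function in the polynomial
\[
J(\psi)=\sum_{j<r}\E\psi^{(j)}(y_i)\,\frac{t^j}{j!}\in\R[t]/(t^r).
\]
The product rule gives $(\mathcal R_i\psi)^{(j)}=\mathcal R_i(\psi^{(j)})+j\psi^{(j-1)}$. Hence $J(\chi_{i,l+1})=tJ(\chi_{i,l})+O(\eta)$, coefficient by coefficient, and so $J(\chi_{i,l})=t^lJ(\chi_i)+O_m(\eta)$.

The polynomial $J(\chi_i)$ has constant term $1$ and coefficients $O_m(1)$. It therefore has an inverse $\sum_{l<r}h_{il}t^l$ modulo $t^r$, with $h_{il}=O_m(1)$. The functions $\psi_i=\sum_lh_{il}\chi_{i,l}$ form a dominated family with $J(\psi_i)=1+O_m(\eta)$. Applying \eqref{eq:poly} to $\psi_i-1$ finishes the proof.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:extrapolation}}

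\begin{proof}
Let $1/\eta$ be a large power of $\beta L$, fixed below, and put $\alpha=\eta^2/\kappa$. Take $T$ and $(\psi_i)$ from Lemma~\ref{lem:test}.

\medskip\noindent\textbf{1. Reweighting.} A few labels may have a large influence on $V$, and we lower their weights as in \citet{cohen2015}. Let $\vt_i\in\R^D$ be the rows of a matrix whose columns are an orthonormal basis of $V$. Choose $(\omega_i)_{i\in T}$ with $0<\omega_i\le\pi_i$ to minimise
\[
\log\det\mathbf B-\alpha\sum_{i\in T}\pi_i\log\omega_i,\qquad
\mathbf B=\frac1n\mathbf I+\sum_{i\in T}\omega_i\vt_i\vt_i\T.
\]
The minimum exists because the objective tends to infinity when any $\omega_i$ tends to zero. Put $\vu_i=\sqrt{\omega_i}\,\mathbf B^{-1/2}\vt_i$ for $i\in T$, and $\vu_i=0$, $\psi_i=0$ otherwise. Then $\sum_i\vu_i\vu_i\T\preceq\mathbf I$.

The derivative of the objective in $\log\omega_i$ is $\norm{\vu_i}^2-\alpha\pi_i$. So $\norm{\vu_i}^2\le\alpha\pi_i$, with equality whenever $\omega_i<\pi_i$. As $\sum_i\norm{\vu_i}^2\le D$, the $\pi_i$ of the labels with $\omega_i<\pi_i$ sum to at most $D/\alpha$. Thus
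\begin{equation}
\label{eq:reweight}
\sum_i\pi_iv_i^2\lesssim\sum_{i\in T}\omega_iv_i^2+\frac{\kappa(d+D)}{\eta^2}\norm\vv_\infty^2.
\end{equation}

\medskip\noindent\textbf{2. Comparing quadratic forms.} Let $X=\sum_{i\in T}(\psi_i(y_i)-1)\vu_i\vu_i\T$. Splitting $\psi_i-1$ as $(\psi_i-\Pi_i\psi_i)+(\Pi_i\psi_i-1)$, Lemmas~\ref{lem:replace} and~\ref{lem:test} give $\mnorm X\lesssim\sqrt{\kappa\alpha}+\eta=2\eta$. We now fix $\eta$ so that $\mnorm X\le1/(2e)$ and $1/\eta\lesssim1$. By \eqref{eq:markov}, with probability at least $1-2\delta/3$ we have both $\norm X\le\frac12$ and $R\lesssim1$.

On this event, write any $\vv\in V$ as $v_i=\vt_i\T\mathbf a$, where $\norm{\mathbf a}=\norm\vv$. Evaluating the quadratic form $X$ at $\mathbf B^{1/2}\mathbf a$ gives
\[
\Big|\sum_{i\in T}(\psi_i(y_i)-1)\,\omega_iv_i^2\Big|\le\frac12\Big(\sum_{i\in T}\omega_iv_i^2+\frac{\norm\vv^2}n\Big).
\]
Since $|\psi_i(y_i)|\,\omega_i\lesssim R^r\sigma_i\lesssim\sigma_i$, we obtain
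\[
\sum_{i\in T}\omega_iv_i^2\le2\sum_{i\in T}|\psi_i(y_i)|\,\omega_iv_i^2+\norm\vv_\infty^2\lesssim\sum_i\sigma_iv_i^2+\norm\vv_\infty^2.
\]
Together with \eqref{eq:reweight}, this is \eqref{eq:extrapolation}.

\medskip\noindent\textbf{3. Counting the probable labels.} Apply Lemma~\ref{lem:replace} again, now with $N=1$, $\alpha=1/(k+\kappa)$ and $\vu_i=\sqrt{\alpha\pi_i}$ for all $i$. Then $M=\sum_i\sigma_i/(k+\kappa)$. By \eqref{eq:markov}, $\sum_i\sigma_i\lesssim k+\kappa$ with probability at least $1-\delta/3$.
\end{proof}

\section{Proofs of the Two Lemmas in the Main Text}
\label{app:short}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
With $v_i=\log(p_i/q_i)$ we have $\KL=\sum_ip_i(v_i+e^{-v_i}-1)$. As $2+|v_i|\le2\Lambda$, it suffices to show $v+e^{-v}-1\ge v^2/(2+|v|)$. For $v\le0$ the left side is at least $v^2/2$. For $v\ge0$ the claim is equivalent to $v-2+(2+v)e^{-v}\ge0$. This function vanishes at $0$ and has derivative $1-(1+v)e^{-v}\ge0$.
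\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:similar}]
Put $\zeta_i=(\vw_i-\bar\vw)\T(\vf-\E\vf)$ and define $\zeta_i'$ likewise. We get $\zeta_i-\zeta_i'$ from $\log p_i-\log q_i$ by centring over labels, with weights $\mu_i$, and then over inputs. Both operations are orthogonal projections, so
\[
\E\Delta_k\ge\sum_i\mu_i\E(\zeta_i-\zeta_i')^2
=\sum_i\mu_i\big(\norm{\hat\vw_i}^2+\norm{\hat\vw_i'}^2-2\hat\vw_i\T\mathbf K\hat\vw_i'\big).
\]
Here $\mathbf K$ is the cross-covariance of the two whitened embeddings, using pseudo-inverses if needed and padded to be square. It has $\norm{\mathbf K}\le1$. A linear function on the matrices of norm at most $1$ attains its maximum at an orthogonal matrix. So we can replace $\mathbf K$ by an orthogonal $\mathbf O_1$ without increasing the right side, which gives the first bound. Exchanging the roles of labels and inputs gives the second.
\end{proof}

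\section{Proof that Unrelated Unembeddings can Reach the Tail Mass}
\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\W'$ be an $n\times d'$ standard Gaussian matrix, and use no biases.

\medskip\noindent\textbf{1. Fitting the probabilities.} We use the stable null space property \citep[Chapter~9]{foucart2013}. If $c_1$ is small enough, then with probability at least $0.9$,
\[
\norm{\nu_S}_1\le\tfrac12\norm{\nu_{S^c}}_1\qquad\text{whenever }{\W'}\T\nu=0\text{ and }|S|\le s.
\]
It follows that for every such $S$ and every $\mathbf a\in[-1,1]^S$, the column span of $\W'$ contains a vector $\vv$ with $\vv_S=\mathbf a$ and $|v_i|\le\frac12$ outside $S$. Otherwise we could strictly separate this compact convex set from the column span, and get a $\nu$ in the kernel with $\nu_S\T\mathbf a>\frac12\norm{\nu_{S^c}}_1$.

Given $\vx$, let $S$ contain those of the $\lfloor s\rfloor$ most likely labels which have $p_i\ge e^{-A}$. Take $a_i=1+(\log p_i)/(2A)$, and choose $\vf'(\vx)$ with $\W'\vf'(\vx)=2A\vv$. After subtracting the constant $2A$, the logits equal $\log p_i$ on $S$ and lie in $[-3A,-A]$ elsewhere. Their normaliser is at most $1+ne^{-A}\le2$. Hence $q_i\ge e^{-3A}/2$ and
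\[
\KL(\vx)\le3A\sum_{i\notin S}p_i+ne^{-A}\le3A\tau_s(\vx)+4Ane^{-A}.
\]

\medskip\noindent\textbf{2. Bounding the explained variance.} Put $\mu_*=\max_i\mu_i$. We may assume $C_1d'\mu_*<1$. Let $\vg_i=(1,\vw_i')$ and $\mathbf S=\sum_i\mu_i\vg_i\vg_i\T$. For a unit vector $\vu$, the variables $(\vu\T\vg_i)^2$ are independent and subexponential with mean $1$. By Bernstein's inequality, $|\vu\T\mathbf S\vu-1|\le\frac14$ except with probability $2e^{-\Omega(1/\mu_*)}$. If $C_1$ is large, a union bound over a $\frac14$-net of size $9^{d'+1}$ gives $\mathbf S\succeq\mathbf I/2$ with probability at least $0.9$.

Since $\sum_i\mu_i\hat\vw_i=0$, the variance explained by the best affine map is then
\[
\Big\lVert\mathbf S^{-1/2}\sum_i\mu_i\vg_i\hat\vw_i\T\Big\rVert_F^2\le2\Big\lVert\sum_i\mu_i\vw_i'\hat\vw_i\T\Big\rVert_F^2.
\]
The right side has mean $2d'\sum_i\mu_i^2\norm{\hat\vw_i}^2$. So it is at most $20d'\mu_*\sum_i\mu_i\norm{\hat\vw_i}^2$ with probability at least $0.9$. Some $\W'$ satisfies all three events, and for $C_1\ge20$ this proves \eqref{eq:unrelated}.
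\end{proof}

\section{The Gaussian Case with Full Details}
\label{app:gaussian}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Take $m\ge1/\rho$, so that $\kappa\le2$, and take $\delta=e^{-\log^2n}$, so that $\Gamma_0,\Gamma=n^{o(1)}$. We call an event \emph{overwhelming} if it fails with probability smaller than every power of $1/n$. Below, $\eta>0$ is an arbitrarily small constant.

\medskip\noindent\textbf{1. Counting large logits.} For fixed $0<t<1$, let $N(t)$ be the number of labels with $z_i\ge2\gamma t\log n$. Each label qualifies with probability $n^{-t^2+o(1)}$. We claim that the following is overwhelming:
\begin{equation}
\label{eq:counts}
n^{1-t^2-\eta}\le N(t)\le n^{1-t^2+\eta}.
\end{equation}

For the upper bound, apply the first part of Theorem~\ref{thm:extrapolation} with both the logits and this threshold multiplied by $\log n$. Then $N(t)\le2\sum_i\sigma_i$ and
\[
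k\le n\Pr(z_1\ge2\gamma t\log n-1)+1=n^{1-t^2+o(1)}.
\]

For the lower bound, split the labels into blocks of size $\lceil n^{t^2+\eta/2}\rceil$. By Slepian's inequality, the largest standardised logit in a block stochastically dominates
\[
n^{-\rho/2}g_0+\sqrt{1-n^{-\rho}}\,\max_ig_i,
\]
where $g_0$ and the $g_i$, one for each label in the block, are independent standard Gaussians. This exceeds $t\sqrt{2\log n}$ except with probability $\exp(-n^{\Omega(1)})$. So it is overwhelming that every full block contributes to $N(t)$.

\medskip\noindent\textbf{2. The tail mass.} We now compute as in the random energy model \citep{derrida1981}. Put
\[
F(t)=\max_{0\le u\le t}(1-u^2+2\gamma u)=1+\gamma^2-(\gamma-t)_+^2,
\]
and let $s=n^{a'+o(1)}$ with $0<a'<1$ fixed. By \eqref{eq:counts}, $N(t)\gg s$ for $t<\sqrt{1-a'}$ and $N(t)\ll s$ for $t>\sqrt{1-a'}$. Grouping the terms $e^{z_i}$ along a sufficiently fine finite grid of values of $t$, we find that the following are overwhelming:
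\[
Z\ge n^{F(1)-\eta},\qquad n^{F(\sqrt{1-a'})-\eta}\le Z\tau_s\le n^{F(\sqrt{1-a'})+\eta}.
\]
For any fixed $t>1$, a union bound shows that no logit exceeds $2\gamma t\log n$, except with probability $n^{-\Omega(1)}$. With the same exception we therefore have $Z\le n^{F(1)+\eta}$. Since $E(a')=F(1)-F(\sqrt{1-a'})$ and $\tau_s\le1$,
\begin{equation}
\label{eq:tail}
\E\tau_s\le n^{-E(a')+o(1)},\qquad \Pr\big(\tau_s<n^{-E(a')-2\eta}\big)\le n^{-\Omega(1)}.
\end{equation}

\medskip\noindent\textbf{3. The two claims.} For (i), take $k=n^{a+\eta}$, with $\eta<1-a$ so small that $E(a+\eta)+2\eta\le E(a)+\varepsilon/4$. By \eqref{eq:tail} and Markov's inequality, $\KL/\tau_{\Gamma k}\le n^{-\varepsilon/4}$ except with probability $n^{-\Omega(1)}$. We also have $\Lambda\le n^{o(1)}+2\max_i|z_i|$. So $\Lambda\le n^{o(1)}$ is overwhelming, and $\E\Lambda^4\le n^{o(1)}$. Theorem~\ref{thm:main} now gives
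\[
\Delta\le n^{-\varepsilon/4+o(1)}+n^{-\eta+o(1)}
\]
outside an event of probability $n^{-\Omega(1)}$. Since $\Delta\le\Lambda^2$, Cauchy--Schwarz shows that this event contributes $n^{-\Omega(1)}$ to $\E\Delta$.

For (ii), apply Theorem~\ref{thm:converse} with $A=\log^2n$. Here $s=n^{a+o(1)}$ and $\mu_i=1/n$, so \eqref{eq:tail} bounds the divergence and \eqref{eq:unrelated} bounds the explained variance.
\end{proof}

\end{document}
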